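\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\win}[1]{\llbracket #1\rrbracket}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title[Mode-Target Games on Linear Systems]{Mode-Target Games on Linear Systems:\\ A complexity dichotomy for approximate synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study controller synthesis, up to a tolerance $\delta$, for discrete-time linear systems with convex polyhedral constraints, $m$ externally chosen modes, $q$ disturbance vertices, and a given stabilizing feedback of gain $\kappa$. Fix a formula that assigns to each mode a satisfiable, prefix-independent Linear Temporal Logic (LTL) task in which the polyhedral predicates occur positively. We prove a dichotomy. If the formula is equivalent to a Mode-Target formula, synthesis takes time $(2mq)^{O(\kappa/\delta)}$ times a polynomial in the size of the instance, and hence is polynomial in the dimension $d$. Otherwise it is EXPTIME-hard already for $q=3$, $\kappa=1$ and $1/\delta=O(\log d)$, and every algorithm that is polynomial in the size of the instance is doubly exponential in $1/\delta$. This separation uses no complexity assumption. A matching doubly exponential algorithm exists for finite disturbance sets of fixed size.
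\end{abstract}
\maketitle

\section{Introduction}
Synthesis from temporal logic specifications delivers a controller together with a guarantee, but it is expensive. Much work has therefore gone into finding fragments of Linear Temporal Logic (LTL) that are both useful and cheap, notably GR(1) \cite{GR1} and Generalized Rabin(1) \cite{Ehlers}. Balkan, Vardi and Tabuada \cite{BVT} observed that many control requirements have a simpler form: while a mode persists, the plant must settle in one of the targets of that mode. They showed that these \emph{Mode-Target} (MT) games can be solved in $O(\sum_i t_i n^2)$ symbolic steps on a graph with $n$ states, where $t_i$ is the number of targets of mode $i$. They closed by asking whether the structure of control problems allows further simplifications.

On graphs the advantage of MT is small, since MT games embed into GR(1) games \cite{BVT}, and every fixed Boolean combination of recurrence conditions can be solved in polynomial time; see \cite{HLP,HJP} for current algorithms. In control applications the dominant cost is $n$ itself, because the graph comes from a grid whose size is exponential in the dimension of the plant.

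In this paper we ask which specifications are cheap when the input is the \emph{plant} and not its grid. We consider linear plants with convex constraints, a stabilizing feedback and external modes, and we allow each constraint to be violated by a tolerance $\delta$. Among the formulas that assign a prefix-independent task to each mode, the cheap ones turn out to be exactly the MT formulas.

Let $m$ be the number of modes, $q$ the number of disturbance vertices, $\kappa$ the gain of the feedback, and $d$ the number of state and input variables. Our contributions are the following.
\begin{itemize}
\item We solve MT games up to tolerance $\delta$ with $1+\sum_i t_i$ independent linear programs and no fixed-point iteration. Their size is $(2mq)^{O(\kappa/\delta)}$ times that of the instance (Theorem~\ref{thm:mt}). When $\kappa/\delta$ and the magnitude of the data are bounded in unary, the problem is PSPACE-complete (Theorem~\ref{thm:pspace}).
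\item For every fixed LTL formula that is positive in its polyhedral predicates, we construct a finite game that is sound and complete up to $\delta$. Its size is doubly exponential in $\kappa/\delta$, up to a logarithmic factor in the top exponent, and does not depend on $d$ (Theorem~\ref{thm:ltl}).
\item We show that the second exponential is unavoidable for \emph{every} satisfiable, positive, prefix-independent task that is not of the MT kind (Theorem~\ref{thm:main}). In particular, for $q=3$, $\kappa=1$ and $\delta$ of order $1/\log d$, MT synthesis is in P, while GR(1) synthesis with a single guarantee is EXPTIME-hard.
\end{itemize}

Exact finite abstractions of controllable linear systems exist for predicates adapted to a normal form \cite{TP}. For general predicates, grid abstractions are complete up to a tolerance \cite{PGT,Liu}, but are exponential in the dimension. Abstractions whose states are input sequences \cite{LGG} avoid the grid on states, but need a finite set of inputs. Set-based methods iterate projections of polytopes \cite{RT,ZZC}. The closest work is that of Rungger and Tabuada \cite{RT}, who give a $\delta$-complete procedure for safety. We follow them in relaxing the constraints and absorbing errors with small corrective inputs. Their termination proof rests on a convergence argument and gives no bound on the number of iterations. Implicit invariant sets \cite{ALOT} scale to high dimension, but are only weakly complete when there are disturbances. We know of no published method for infinite-horizon games with disturbances that is complete up to a tolerance and polynomial in both the state and the input dimension, and of no classification of specifications in this setting.

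Section~\ref{sec:prelim} fixes notation and defines linear games. Section~\ref{sec:task} states the dichotomy. Sections~\ref{sec:mt} and~\ref{sec:ltl} give the algorithms for MT and for general formulas. Section~\ref{sec:hard} gives the lower bound, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is the maximum norm, and $\epsilon$ is the empty word.

\subsection{Linear Temporal Logic}
We use the standard syntax and semantics of LTL, with $\Diamond$ for \emph{eventually} and $\square$ for \emph{always}. The atomic propositions are the \emph{modes} $M_1,\dots,M_m$ and the \emph{predicates} $P_1,\dots,P_k$. A formula is \emph{positive} if every occurrence of a predicate is under an even number of negations.

A formula without modes defines a language $L\subseteq\Sigma^\omega$, where $\Sigma=2^{[k]}$. We write $\top$ for the letter $[k]$. A word \emph{dominates} another word of the same length if it contains it letter by letter. If the formula is positive, every word that dominates a word of $L$ is in $L$. The formula is \emph{prefix-independent} if adding or removing a finite prefix never changes membership in $L$.

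LTL languages are $\omega$-regular and are recognized by finite aperiodic monoids \cite{DG}. We use the second fact in the following form. There are a congruence $\approx$ on nonempty finite words and an integer $\rho\ge1$ such that $u^{\rho}\approx u^{\rho+1}$ for all $u$, and
\begin{equation}\label{eq:cong}
u_j\approx u'_j\text{ for all }j\quad\Longrightarrow\quad\bigl(u_1u_2\cdots\in L\iff u'_1u'_2\cdots\in L\bigr).
\end{equation}

\subsection{Linear Games}
A polyhedron is given as $P=\{z\mid Gz\le c\}$, where each row of $G$ is scaled to have $\ell_1$ norm one. Its \emph{relaxation} is $P^\delta=\{z\mid Gz\le c+\delta\mathbf 1\}$. Thus $z\in P^{\eta}$ and $\|z'-z\|\le\delta$ imply $z'\in P^{\eta+\delta}$.

A \emph{linear game} is played on the system
\begin{equation}\label{eq:plant}
x_{t+1}=A_{i_t}x_t+B_{i_t}u_t+w_t,\qquad z_t:=(x_t,u_t)\in\R^d .
\end{equation}
In round $t$, player 1 announces a mode $i_t\in[m]$, then player 0 chooses the input $u_t$, and then player 1 chooses a disturbance $w_t\in W$. Both players see all earlier moves. The set $W$ is either a listed set $V$ of $q\ge1$ points or $\conv V$.

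The game also specifies a \emph{safe polytope} $S_i\subseteq[-1,1]^d$ for each mode, a polyhedron $P_a\subseteq\R^d$ for each predicate, and a positive formula $\psi$. At time $t$ the only true mode is $M_{i_t}$, and $P_a$ is true iff $z_t\in P_a$. Player 0 wins a play if it satisfies $\psi$ and $z_t\in S_{i_t}$ for all $t$. The \emph{winning set} $\win\psi$ consists of the initial states from which player 0 has a winning strategy. We write $\win\psi^\delta$ for the winning set when all $S_i$ and $P_a$ are replaced by $S_i^\delta$ and $P_a^\delta$.

We make one assumption on the dynamics.

\smallskip\noindent
\textbf{(K)} Matrices $K_i$ and a number $\kappa\ge1$ are given with the following property. For every mode sequence and every sequence with $\|\eta_t\|\le1$, the solution of $e_0=0$, $e_{t+1}=(A_{i_t}+B_{i_t}K_{i_t})e_t+\eta_t$ satisfies $\|(e_t,K_{i_t}e_t)\|\le\kappa$ for all $t$.

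\smallskip
If all modes share one pair $(A,B)$, such data exist whenever that pair is stabilizable.

\begin{definition}[$\delta$-synthesis]
An instance consists of a linear game with \textbf{\emph{(K)}}, a state $x$, and $\delta\in(0,1]$, all with rational data. The answer must be \emph{yes} if $x\in\win\psi$ and \emph{no} if $x\notin\win\psi^\delta$. Otherwise either answer is allowed.
\end{definition}

We write $|I|$ for the bit size of an instance. Hardness refers to polynomial-time reductions that produce only instances with a prescribed answer. Our algorithms return a strategy for the relaxed game with every \emph{yes}. If they are run on polyhedra tightened by $\delta$, they therefore find a controller for the original specification whenever the tightened one can be enforced.

\section{Mode-Task Games}\label{sec:task}
\subsection{Motivation}
Consider a building with many thermally coupled zones, each with its own actuator. After scaling, a simple model is $x_{t+1}=Ax_t+u_t+w_t$ with $\|A\|\le1$. The outside temperature moves $w_t$ along a segment, so $q=2$. The feedback $K=-A$ gives $\kappa=1$. Temperature limits and a shared power budget form a safe polytope, and an occupancy signal selects the mode. Adding zones increases $d$ but leaves $m$, $q$ and $\kappa$ unchanged.

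Given two operating regions $P_1$ and $P_2$, a designer could require any of
\begin{equation}\label{eq:three}
\Diamond\square P_1\vee\Diamond\square P_2,\qquad \Diamond\square(P_1\vee P_2),\qquad \square\Diamond P_1
\end{equation}
in some mode. On a graph with $n$ states, each takes $O(n^2)$ symbolic steps. We will see that on linear systems the first is exponentially cheaper than the other two in the worst case.

\subsection{Mode-Task Formulas and the Dichotomy}
\begin{definition}[Mode-Task Formula]
A \emph{task} is a satisfiable, positive, prefix-independent LTL formula without modes. A \emph{mode-task formula} has the form
\[
\psi=\bigwedge_{i=1}^m\bigl(\Diamond\square M_i\implies\psi_i\bigr),
\]
where each $\psi_i$ is a task. A task is a \emph{target task} if it is equivalent to a finite disjunction of formulas $\Diamond\square T$, where each $T$ is a possibly empty conjunction of predicates.
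\end{definition}

For $m=1$ a mode-task formula is just a task. Tasks include the satisfiable positive GR(1), Rabin, Streett and Muller conditions, and they may contain nested \emph{next} and \emph{until} operators. A conjunction of predicates is again a polyhedron. So if all the $\psi_i$ are target tasks, then $\psi$ is equivalent to an MT formula in the sense of \cite{BVT},
\begin{equation}\label{eq:mt}
\bigwedge_{i=1}^m\Bigl(\Diamond\square M_i\implies\bigvee_{j=1}^{t_i}\Diamond\square T_{i,j}\Bigr),\qquad t_i\ge1,
\end{equation}
with polyhedral targets $T_{i,j}$.

\begin{theorem}\label{thm:main}
Fix a mode-task formula $\psi$.
\begin{enumerate}
\item[(a)] If every $\psi_i$ is a target task, then $\delta$-synthesis for $\psi$ can be solved in time $(2mq)^{O(\kappa/\delta)}|I|^{O(1)}$.
\item[(b)] Otherwise there is $c>0$ such that $\delta$-synthesis for $\psi$ is EXPTIME-hard on instances with $q=3$, $\kappa=1$ and $\delta\ge c/\log d$. No algorithm solves these instances in time $2^{2^{o(1/\delta)}}|I|^{O(1)}$.
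\end{enumerate}
Both statements hold for $W=V$ and for $W=\conv V$.
\end{theorem}

The proof is completed in Section~\ref{sec:hard}. In the parameter range of (b), the algorithm of (a) runs in polynomial time. Since $\mathrm P\ne\mathrm{EXPTIME}$, the two cases are provably different.

This is consistent with the embedding of MT into GR(1), whose guarantees mention only modes. It also shows why the modes have to be external. If a mode could be the complement of a predicate $P$, then an empty target for that mode would express $\square\Diamond P$.

\section{Solving Mode-Target Games on Linear Systems}\label{sec:mt}
\subsection{Averaging Short Plans}
From now on let
\[
N:=\lceil4\kappa/\delta\rceil .
\]
A \emph{history} is a word $h\in([m]\times V)^*$.

\begin{definition}[Plan]
A \emph{plan} assigns a state $x(h)$ to each history with $|h|\le N$, and an input $u(h,i)$ to each history with $|h|<N$ and each mode $i$. All coordinates lie in $[-1,1]$, and for $|h|<N$, $i\in[m]$ and $v\in V$,
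\begin{equation}\label{eq:plan}
z(h,i):=(x(h),u(h,i))\in S_i,\qquad x(h\,(i,v))=A_ix(h)+B_iu(h,i)+v .
\end{equation}
Its \emph{root} is $x(\epsilon)$. The plan \emph{holds $T$ in mode $i$} if $z(h,i)\in T$ for all $h\in(\{i\}\times V)^*$ with $|h|<N$.
\end{definition}

Plans are the scenario trees of min-max predictive control \cite{SM}, without a terminal constraint. They are the solutions of a linear program of size $(2mq)^{O(N)}|I|$. In an \emph{approximate} plan the coordinates still lie in $[-1,1]$, but the equations in \eqref{eq:plan} hold only up to $1/N$ in norm, and the polyhedra, including $T$, are relaxed by $1/N$.

A plan says nothing about what happens after $N$ steps, and its root may be far from the actual state. Our controller nevertheless starts a new plan in every round, simulates it for $N$ rounds, and tracks the average of the $N$ running simulations. Write $s^+=\max(s,0)$.

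\begin{lemma}\label{lem:avg}
Let $x$ be a state. Suppose that for each integer $s>-N$ the moves of player 1 determine states $x^s_t$ with $\|x^s_t\|\le1$, for $s^+\le t\le s+N$, and inputs $u^s_t$, for $s^+\le t<s+N$, such that:
\begin{enumerate}
\item[(i)] $z^s_t:=(x^s_t,u^s_t)$ depends only on $i_0,w_0,\dots,w_{t-1},i_t$;
\item[(ii)] $x^s_0=x$ for $s\le0$;
\item[(iii)] $\|A_{i_t}x^s_t+B_{i_t}u^s_t+w_t-x^s_{t+1}\|\le1/N$.
\end{enumerate}
Then player 0 has a strategy from $x$ such that, for every $t$ and every polyhedron $P$,
\[
z^s_t\in P^{1/N}\text{ for all }s\text{ with }t-N<s\le t\quad\Longrightarrow\quad z_t\in P^\delta .
\]
\end{lemma}

\begin{proof}
Let $\bar z_t=(\bar x_t,\bar u_t)=\frac1N\sum_{s=t-N+1}^t z^s_t$ and $e_t=x_t-\bar x_t$. By (i), player 0 can play $u_t=\bar u_t+K_{i_t}e_t$. By (ii), $e_0=0$. Moreover $e_{t+1}=(A_{i_t}+B_{i_t}K_{i_t})e_t+\eta_t$, where
\begin{align*}
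\eta_t&=A_{i_t}\bar x_t+B_{i_t}\bar u_t+w_t-\bar x_{t+1}\\
&=\frac1N\sum_{s=t-N+1}^t\bigl(A_{i_t}x^s_t+B_{i_t}u^s_t+w_t-x^s_{t+1}\bigr)+\frac{x^{t-N+1}_{t+1}-x^{t+1}_{t+1}}{N}.
\end{align*}
Hence $\|\eta_t\|\le3/N$, and \textbf{(K)} gives $\|z_t-\bar z_t\|\le3\kappa/N$. If all $N$ points $z^s_t$ lie in $P^{1/N}$, so does $\bar z_t$ by convexity. Then $z_t\in P^{(3\kappa+1)/N}\subseteq P^\delta$.
\end{proof}

The telescoping average is the one used in the Markov--Kakutani fixed-point theorem, and the tracking feedback is that of tube-based control \cite{MSR}. Neither estimate involves $d$.

\subsection{Computation of the Winning Set}
For the MT formula \eqref{eq:mt}, define a set $X$ as follows. If for every mode $i$ there are an index $j(i)$ and a plan that holds $T_{i,j(i)}$ in mode $i$, then $X$ is the set of roots of all plans. Otherwise $X=\varnothing$.

\begin{theorem}\label{thm:mt}
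For a linear game with \textbf{\emph{(K)}} and an MT formula $\psi$,
\[
\win\psi\subseteq X\subseteq\win\psi^\delta .
\]
Membership in $X$ is decided by $1+\sum_it_i$ linear programs of size $(2mq)^{O(\kappa/\delta)}|I|$. From every $x\in X$, their solutions give a winning strategy for the relaxed game such that $z_t\in T_{i,j(i)}^\delta$ whenever $t\ge N$ and $i_{t-N+1}=\dots=i_t=i$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:mt}.\end{proof}

None of the linear programs checks that a target can be reached, since averaging takes care of that. The last sentence of the theorem also bounds the settling time, which the formula itself does not require.

The horizon $N$ must have order at least $1/\delta$. For the scalar system $x_{t+1}=u_t$, with $\kappa=1$ and $S=\{(x,u)\in[-1,1]^2\mid u\ge x+4\delta\}$, even the relaxed game is lost from every state. Yet plans of depth $\lfloor1/(2\delta)\rfloor$ exist. The next theorem concerns all algorithms. Gap-ETH \cite{Dinur,MaR} asserts that, for some $\Delta>0$, time $2^{o(n)}$ does not suffice to distinguish satisfiable 3-CNFs with $n$ variables and $O(n)$ clauses from those in which every assignment falsifies at least a fraction $\Delta$ of the clauses.

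\begin{theorem}\label{thm:pspace}
Fix an MT formula.
\begin{enumerate}
\item[(a)] If upper bounds on $\kappa/\delta$ and on the absolute values of the data are given in unary, then $\delta$-synthesis is PSPACE-complete.
\item[(b)] Under Gap-ETH, $\delta$-synthesis cannot be solved in time $2^{o(1/\delta)}|I|^{O(1)}$.
\end{enumerate}
Both lower bounds hold for $q=3$ and $\kappa=1$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:pspace}.\end{proof}

\section{Solving Linear Games via Finite Games}\label{sec:ltl}
For a general formula, player 0 must also decide \emph{which} predicates to satisfy at each time. The average of the running plans is certain to satisfy a predicate only when all of them do. We therefore make consecutive plans agree on their predicates, although they may disagree on their states.

Assume first that $W=V$. A \emph{labeling} $\lambda$ assigns a set $\lambda(h,i)\subseteq[k]$ to each history with $|h|<N$ and each mode $i$. A plan \emph{realizes} $\lambda$ if $z(h,i)\in P_a$ whenever $a\in\lambda(h,i)$. The positions of the \emph{labeling game} are the realizable labelings. At position $\lambda_t$, player 1 chooses $(i_t,v_t)\in[m]\times V$. Player 0 must answer with a position $\lambda_{t+1}$ such that
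\begin{equation}\label{eq:shift}
\lambda_{t+1}(h,i)=\lambda_t\bigl((i_t,v_t)\,h,\,i\bigr)\qquad\text{for all }|h|<N-1\text{ and }i\in[m].
\end{equation}
Player 0 wins if she can always answer and the word with letters $(i_t,\lambda_t(\epsilon,i_t))$ satisfies $\psi$. This is a tree version of the $\ell$-complete approximations of Moor and Raisch \cite{MoR}. Let $Y$ be the set of roots of plans that realize a winning position.

\begin{theorem}\label{thm:ltl}
Fix a positive LTL formula $\psi$, and consider a linear game with \textbf{\emph{(K)}} and $W=V$. The labeling game has at most $2^{kN(mq)^N}$ positions, and
\[
\win\psi\subseteq Y\subseteq\win\psi^\delta .
\]
Hence $\delta$-synthesis can be solved in time $2^{O(N(mq)^N)}|I|^{O(1)}$. For $W=\conv V$ the same time bound holds with $(2qN+1)^q$ in place of $q$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:ltl}.\end{proof}

For fixed $m$ and $q$, the factor in front of the polynomial is $2^{2^{O(N)}}$ when $W=V$, which matches Theorem~\ref{thm:main}(b). When $W=\conv V$ it is $2^{2^{O(N\log N)}}$.

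\section{Hardness of All Other Tasks}\label{sec:hard}
The lower bound has two steps. The first shows that every task that is not a target task behaves, on suitable blocks of letters, like one of the last two formulas in \eqref{eq:three}.

\begin{lemma}\label{lem:blocks}
Let $L$ be the language of a task that is not a target task, and let $\rho$ be as in Section~\ref{sec:prelim}. There are words $D_0,D_1$ of a common length $\ell\ge\rho$ such that one of the following holds, where $D=D_0\cap D_1$ letter by letter and $\Theta=\top^\ell$.
\begin{enumerate}
\item[(I)] $D^\omega\notin L$, and $L$ contains every infinite concatenation of blocks $D,D_0,D_1,\Theta$ in which infinitely many blocks are $D_0$, $D_1$ or $\Theta$.
\item[(II)] $L$ contains every infinite concatenation of blocks $D_0,D_1,\Theta$, and no concatenation of blocks $D,\Theta$ in which infinitely many blocks are $D$.
\end{enumerate}
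\end{lemma}

\begin{proof}See Appendix~\ref{app:blocks}.\end{proof}

The second step turns either pattern into a way of storing bits reliably.

\begin{proposition}\label{prop:hard}
Let $\psi$ be a mode-task formula in which some task is not a target task. For some $c>0$, $\delta$-synthesis for $\psi$ is EXPTIME-hard on instances with $q=3$, $\kappa=1$ and $\delta\ge c/\log d$. This holds for $W=V$ and for $W=\conv V$, with half-space predicates and the same pair $(A,B)$ in all modes.
\end{proposition}

\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The state of the plant holds a configuration of an alternating machine. The tolerance lets player 0 change a stored bit slowly, but to do so she must move it through values near $1/2$. Player 1 can name that bit in $O(\log d)$ rounds, before it has moved far. A bit equal to $0$ then allows the block $D_0$, a bit equal to $1$ allows $D_1$, and a bit in between allows only $D$. Lemma~\ref{lem:blocks} makes this difference decide the game.

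\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:mt} and polynomial-time linear programming. The hardness in (b) is Proposition~\ref{prop:hard}. Its reduction maps an input of length $n$ to an instance with $|I|=n^{O(1)}$ and $1/\delta=O(\log n)$. An algorithm with running time $2^{2^{o(1/\delta)}}|I|^{O(1)}$ would thus decide every language in EXPTIME in time $O(2^n)$. This contradicts the time hierarchy theorem.
\end{proof}

\section{Conclusions}\label{sec:concl}
MT formulas were proposed because they describe what control engineers ask for. For linear games with external modes, convex constraints and assumption \textbf{(K)}, they also have a complexity-theoretic characterization. They are the only mode-task formulas for which $\delta$-synthesis is polynomial in the size of the plant and singly exponential in $\kappa/\delta$.

These are worst-case results, and we report no experiments. The algorithms improve on a grid only when $d$ is large compared with the other parameters. Both $\kappa$ and $q$ can grow with $d$, for instance with few actuators or with an independent disturbance on every coordinate. The dichotomy does not cover tasks that depend on prefixes, or formulas that use the modes in other ways, although Theorem~\ref{thm:ltl} applies to them.

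\appendix
\section{Preliminary Lemma}\label{app:prog}
All our lower bounds are written in the following small language. Let $\Gamma=\{0,1,\#\}$. A \emph{guard} is a nonempty word over $\Gamma\cup\{*\}$, where $*$ matches $0$ and $1$ and every other symbol matches itself.

A \emph{program} has a vector $y$ of real registers, an initial value $y_0$ with entries in $[0,1]$, and a list of \emph{rules} $(g,f)$. Here $g$ is a guard, and $f(y,y')$ is an affine function whose coefficients, including the constant term, have absolute values summing to at most $5$. Player 1 produces letters $\sigma_0=\#,\sigma_1,\sigma_2,\ldots\in\Gamma$. After $\sigma_t$ and before $\sigma_{t+1}$, player 0 chooses the next register vector $y_{t+1}$. A guard and its rules are \emph{active} at time $t$ if $\sigma_0\cdots\sigma_t$ has a suffix that matches the guard.

A run is \emph{legal} if all registers stay in $[0,1]$ and $f(y_t,y_{t+1})\le0$ for every active rule. It is \emph{$\delta$-legal} if all registers stay in $[-\delta,1+\delta]$ and $f(y_t,y_{t+1})\le50|g|\delta$ for every active rule $(g,f)$. We write an equation for a pair of opposite rules.

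\begin{lemma}\label{lem:prog}
From a program one can compute in polynomial time a system \eqref{eq:plant} with one mode, $q=3$ and $\kappa=1$, a safe polytope $S$, and an initial state, such that $y_t$ and $y_{t+1}$ are among the coordinates of $z_t$ and the following hold.
\begin{enumerate}
\item[(a)] Every strategy for the program whose runs are legal yields a strategy for the system that keeps $z_t\in S$ against all disturbances in $\conv V$. Its register sequences are runs of the given strategy.
\item[(b)] The points of $V$ correspond to the letters. If $w_t$ is the point for $\sigma_{t+1}$ and $z_t\in S^\delta$ for all $t$, then the run is $\delta$-legal.
\end{enumerate}
\end{lemma}

\begin{proof}
The state is $(y,\gamma,s)$. The vector $\gamma$ has a coordinate $\gamma_g$ for each nonempty prefix $g$ of a guard, and $s\in\R^\Gamma$. The input is $(y',\gamma')$, and the next state is $(y',\gamma',0)+w$. The set $V$ consists of the points $(0,0,\mathbf e_\sigma)$, where $\mathbf e_\sigma$ is the unit vector of $\sigma\in\Gamma$. Since $A=0$, assumption \textbf{(K)} holds with $K=0$ and $\kappa=1$. The initial state is $(y_0,\mathbf 1,\mathbf e_\#)$.

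Put $\gamma_\epsilon:=0$. The polytope $S$ confines all coordinates to $[0,1]$ and imposes
\begin{align}
\gamma'_{g\tau}&\le\gamma_g+3\sum_{\sigma\text{ not matched by }\tau}s_\sigma&&\text{for each prefix $g\tau$ with last symbol $\tau$},\label{eq:match}\\
f(y,y')&\le5\gamma'_g&&\text{for each rule }(g,f).\label{eq:rule}
\end{align}

(a) Player 0 takes for $\sigma_t$ a letter with the largest coordinate in the current $s$. This coordinate is at least $1/3$. She chooses $y'$ by the given strategy, and sets $\gamma'_g=0$ if $g$ is active and $\gamma'_g=1$ otherwise. If $g\tau$ is not active, then either $\tau$ does not match $\sigma_t$ or $\gamma_g=1$, so \eqref{eq:match} holds. Inequality \eqref{eq:rule} holds by legality for active rules, and because $f\le5$ for the others.

(b) The rows \eqref{eq:match} and \eqref{eq:rule} have $\ell_1$ norms at most $8$ and $10$. In $S^\delta$ they are therefore violated by at most $8\delta$ and $10\delta$. By induction on $|g|$, we have $\gamma'_g\le8|g|\delta$ whenever $g$ is active. An active rule thus satisfies $f\le40|g|\delta+10\delta\le50|g|\delta$.
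\end{proof}

\section{Proof of Theorem \ref{thm:mt}}\label{app:mt}
Let $x\in\win\psi$ and fix a winning strategy from $x$. For an arbitrary history $h$, let $x^*(h)$ be the state that it produces, and let $z^*(h,i)$ be the state-input pair if the next mode is $i$. Every history extends to a play, so $z^*(h,i)\in S_i$. For each $h_0$, the values at the histories $h_0h$ therefore form a plan, which we call the plan \emph{below} $h_0$. The plan below $\epsilon$ has root $x$.

Fix a mode $i$, and suppose that no plan holds any $T_{i,j}$ in mode $i$. Then for every $h_0$ and every $j$ there is $h\in(\{i\}\times V)^*$ with $z^*(h_0h,i)\notin T_{i,j}$. Player 1 appends such an $h$, followed by one more letter of $\{i\}\times V$, for $j=1,\dots,t_i$ in turn, and repeats this forever. The resulting play is always in mode $i$ and is outside each $T_{i,j}$ infinitely often. It violates $\psi$, a contradiction. Hence $x\in X$.

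We prove $X\subseteq\win\psi^\delta$ using only that the plans are approximate, as Appendix~\ref{app:pspace} needs this. Let $\Pi_0$ have root $x$, and let $\Pi_i$ hold $T_{i,j(i)}$ in mode $i$. Simulation $s$ uses $\Pi_0$ if $s\le0$ and $\Pi_{i_s}$ if $s\ge1$.

Once $w_t$ is revealed, write it as the mean of a probability distribution on $V$. Let $v_0,v_1,\ldots$ be independent with these distributions, and put
\begin{equation}\label{eq:hist}
h^s_t=(i_{s^+},v_{s^+})\cdots(i_{t-1},v_{t-1}).
\end{equation}
Define $x^s_t=\mathbb E\,x(h^s_t)$ and $u^s_t=\mathbb E\,u(h^s_t,i_t)$ in the plan of simulation $s$. These are finite convex combinations, so the controller is deterministic. Conditions (i) and (ii) of Lemma~\ref{lem:avg} are immediate. Condition (iii) follows by taking expectations in \eqref{eq:plan}.

By convexity, $z^s_t\in S_{i_t}^{1/N}$ for all running simulations, so $z_t\in S_{i_t}^\delta$. Suppose that $t\ge N$ and $i_{t-N+1}=\dots=i_t=i$. Then all running simulations use $\Pi_i$ and have seen only mode $i$. Hence each $z^s_t$ lies in $T_{i,j(i)}^{1/N}$, and $z_t\in T_{i,j(i)}^\delta$. This proves the settling bound, which implies $\psi$ in the relaxed game.

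Finally, one linear program decides whether $x$ is a root, and one for each pair $(i,j)$ decides whether $T_{i,j}$ can be held in mode $i$.\qed

\section{Proof of Theorem \ref{thm:pspace}}\label{app:pspace}
\subsection*{Upper bound}
If $\|x\|>1$, answer \emph{no}. Otherwise consider the linear programs of Theorem~\ref{thm:mt}, treating the root $x$ as a constant in the one for $\Pi_0$. By Appendix~\ref{app:mt}, it suffices to have a test that accepts every feasible program, and accepts only if there is a corresponding approximate plan. We use multiplicative weights \cite{AHK}, which were applied to an exponentially large convex program for the same purpose in \cite{JJUW}.

Write the program as $f_r(\xi)\le0$ for $r\in[R]$, with all coordinates of $\xi$ in $[-1,1]$ and $R\ge2$. Each $f_r$ involves at most $2d$ variables and is computable from $r$ in polynomial time. Both $\log R$ and an integer bound $b\ge1$ on all $|f_r|$ over the box are polynomial. Let $\nu=1/(2bN)$ and $J=\lceil\log_2R\rceil/\nu^2$. For $j=1,\dots,J$, let $\xi^j$ be a vertex of the box that minimizes
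\[
\sum_rp^j_rf_r(\xi),\qquad\text{where }\ p^j_r=\prod_{j'<j}\bigl(1+\nu f_r(\xi^{j'})/b\bigr)>0 .
\]
Accept iff all $J$ minima are nonpositive. A feasible program is clearly accepted.

If the test accepts, then $\sum_rp^j_r$ does not increase with $j$, so $p_r^{J+1}\le R$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
\[
\frac\nu b\sum_{j=1}^Jf_r(\xi^j)-J\nu^2\le\ln R\le J\nu^2 .
\]
The mean of the $\xi^j$ therefore satisfies $f_r\le2\nu b=1/N$ for all $r$, and it is an approximate plan.

Each coordinate of $\xi^j$ is determined by the sign of its coefficient in $\sum_rp^j_rf_r$, with ties broken in a fixed way. The sum can be accumulated term by term, recomputing coordinates of earlier vertices recursively when they are needed. All terms have a common denominator of polynomial bit length, and so all partial sums have polynomial bit length. The recursion has depth $J$. The test thus runs in polynomial space.

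\subsection*{Lower bounds}
Take a 3-CNF with $r$ clauses over $b_1,\dots,b_n$, in which each variable is marked \emph{chosen} or \emph{random}. Let $\val(b_1\cdots b_n)$ be the fraction of true clauses. For $j<n$, let $\val(b_1\cdots b_j)$ be the maximum of the values of its two extensions if $b_{j+1}$ is chosen, and their mean if it is random.

It is PSPACE-hard to distinguish $\val(\epsilon)=1$ from $\val(\epsilon)\le1-\Delta$, where $\Delta=1/(2r)$; compare \cite{CFLS}. Indeed, every language in PSPACE has a public-coin interactive proof with completeness $1$ and soundness $1/2$ \cite{Shamir}. The bits of the prover are chosen and the coins are random. The gate values of the verifier's final test are chosen last, and the clauses say that they are correct and accepting.

Our program has registers $y_1,\dots,y_n$, $\theta_0,\theta_1$ and $\chi_1,\dots,\chi_r$, initially zero. Subscripts now index registers, and primes denote new values. The literals $b_l$ and $\neg b_l$ are read as $y'_l$ and $1-y'_l$. The \emph{level-$0$ guard} is $\#$, and for it we put $H=1-\Delta$. For $1\le j\le n$ and $\sigma\in\{0,1\}$, the word $\#*^{j-1}\sigma$ is a \emph{level-$j$ guard}, and for it we put $H=\theta_\sigma$. The rules are as follows.
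\begin{itemize}
\item Guard $\sigma\in\{0,1\}$: $y'_n=\sigma$, and $y'_l=y_{l+1}$ for $l<n$.
\item Level $j<n$: $\theta'_0\le H$ and $\theta'_1\le H$ if $b_{j+1}$ is chosen, and $(\theta'_0+\theta'_1)/2\le H$ if it is random.
\item Level $n$: each $\chi'_l$ is at least each literal of clause $l$, and $\frac1r\sum_l\chi'_l\le H$.
\end{itemize}

Suppose that $\val(\epsilon)\le1-\Delta$. After a suffix $\#b_1\cdots b_j$ with $j<n$, player 0 sets $\theta'_\sigma=\val(b_1\cdots b_j\sigma)$. At level $n$ she sets $\chi'$ to the truth values of the clauses. She shifts $y$ as prescribed and otherwise leaves the registers unchanged. All runs are legal.

Suppose that $\val(\epsilon)=1$, and let $\varepsilon=50(n+1)\delta$. After $\sigma_0=\#$, player 1 sends $n$ bits. For a chosen variable he sends a bit that keeps the value at $1$. For a random variable both bits do so, and he sends a $\sigma$ with the smaller $\theta'_\sigma$. In a $\delta$-legal run $H$ grows by at most $\varepsilon$ per level. At level $n$ all clauses are true and $y'$ is within $\varepsilon$ of the bits sent, so every $\chi'_l\ge1-2\varepsilon$. Hence $1-2\varepsilon\le1-\Delta+(n+1)\varepsilon$. This is false for $\delta=\Delta/(100(n+3)^2)$.

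Apply Lemma~\ref{lem:prog}, use its system and safe polytope in every mode, and let every predicate contain $[-1,1]^d$. The initial state is winning in the first case, and loses the relaxed game in the second. Since PSPACE is closed under complement, this proves the hardness in (a).

For (b), start from a Gap-ETH instance. Drop $\theta_0,\theta_1$ and the rules of the levels below $n$, and use $H=1-\Delta$ at level $n$. If every assignment falsifies a fraction at least $\Delta$ of the clauses, player 0 can play legally. If player 1 sends a satisfying assignment, a $\delta$-legal run requires $\Delta\le3\varepsilon$. This is false for $\delta=\Delta/(200(n+1))$, and then $1/\delta=O(n)$.\qed

\section{Proof of Theorem \ref{thm:ltl}}\label{app:ltl}
We prove the inclusions whenever the set $V$ used in plans and labelings is a subset of $W$ such that every point of $W$ is within $1/N$ of $V$.

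Let $x\in\win\psi$, and define $z^*$ from a winning strategy as in Appendix~\ref{app:mt}. In the labeling game, after the moves $h_0$ of player 1, let the position be
\[
\lambda^{h_0}(h,i)=\{a\mid z^*(h_0h,i)\in P_a\}.
\]
The plan below $h_0$ realizes this labeling, and \eqref{eq:shift} holds. The word produced is that of a play of the winning strategy. So $\lambda^\epsilon$ is winning and $x\in Y$.

Conversely, let a plan with root $x$ realize a winning position $\lambda_0$. Player 0 rounds each $w_t$ to a point $v_t\in V$ within $1/N$. She feeds $(i_t,v_t)$ to her winning strategy in the labeling game and obtains $\lambda_1,\lambda_2,\ldots$. Simulation $s$ uses the given plan if $s\le0$, and a fixed plan that realizes $\lambda_s$ if $s\ge1$. With $h^s_t$ as in \eqref{eq:hist}, put $x^s_t=x(h^s_t)$ and $u^s_t=u(h^s_t,i_t)$. The conditions of Lemma~\ref{lem:avg} hold.

Repeated use of \eqref{eq:shift} gives $\lambda_{s^+}(h^s_t,i_t)=\lambda_t(\epsilon,i_t)$ for $t-N<s\le t$. Hence all running points $z^s_t$ lie in $S_{i_t}$ and in each $P_a$ with $a\in\lambda_t(\epsilon,i_t)$. By the lemma, $z_t$ lies in the relaxations of these polyhedra. Since $\psi$ is positive, the play is winning in the relaxed game.

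There are at most $N(mq)^N$ pairs $(h,i)$, which gives the bound on positions. Realizability of a labeling, with or without a prescribed root, is a linear program. A finite game with a fixed LTL condition reduces to a parity game with a fixed number of priorities, and is solvable in polynomial time \cite{GTW}. This gives the time bound for $W=V$.

Now let $W=\conv V$. If $V$ has diameter greater than $2$, player 1 can force the state out of the unit box in one step, and the answer \emph{no} is correct. Otherwise replace $V$ by the convex combinations of its points whose weights are multiples of $1/(2qN)$. There are at most $(2qN+1)^q$ of them. Rounding down all weights but one moves a mass of at most $1/(2N)$ over a distance of at most $2$. Every point of $W$ is thus within $1/N$ of the new set.\qed

\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}
The task is satisfiable and positive, so $\top^\omega\in L$. Let $L'$ be the set of words whose letters eventually all contain some fixed $\alpha\in\Sigma$ with $\alpha^\omega\in L$. Then $L'$ is the language of a target task. By positivity and prefix independence, $L'\subseteq L$. Hence $L\setminus L'$ is nonempty. It is $\omega$-regular and prefix-independent, so it contains a periodic word $u^\omega$. Let $p=|u|$, and let $\alpha$ be the intersection of the letters of $u$. Since $u^\omega\notin L'$, we have $\alpha^\omega\notin L$.

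\smallskip\noindent\emph{Case 1: $(\alpha^\rho\top^\rho)^\omega\in L$.}
Take $D_0=\top^\rho\alpha^\rho$ and $D_1=\alpha^\rho\top^\rho$. Then $D^\omega=\alpha^\omega\notin L$. A concatenation as in (I) either ends in $\top^\omega$, or has a suffix that is a product of words $\alpha^r\top^{r'}$ with $r,r'\ge\rho$. Each of these words is congruent to $\alpha^\rho\top^\rho$. By \eqref{eq:cong}, (I) holds.

\smallskip\noindent\emph{Case 2: $(\alpha^\rho\top^\rho)^\omega\notin L$.}
Call a finite set $\mathcal B$ of words \emph{good} if every infinite concatenation of words from $\mathcal B\cup\{\top\}$ is in $L$. For $0\le j<p$, let $u_j$ be the factor of $u^\omega$ of length $\rho$ that starts at position $j$. Put
\[
U_j=\top^\rho u_j\top^\rho,\qquad C_j=U_0\cap\dots\cap U_j,\qquad\mathcal B_j=\{C_j,U_{j+1},\dots,U_{p-1}\}.
\]

The set $\mathcal B_0$ is good. Indeed, a concatenation either ends in $\top^\omega$ or has the form $\top^{r_1}u_{j_1}\top^{r_2}u_{j_2}\cdots$ with all exponents at least $\rho$. By \eqref{eq:cong} we may increase the exponents without changing membership in $L$. Do so in such a way that each factor $u_j$ starts at a position equal to $j$ modulo $p$. The resulting word dominates $u^\omega$, so it is in $L$.

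The set $\mathcal B_{p-1}=\{\top^\rho\alpha^\rho\top^\rho\}$ is not good, by the assumption of this case and \eqref{eq:cong}. So there is $j$ such that $\mathcal B_j$ is good and $\mathcal B_{j+1}$ is not.

The sequences over the finite alphabet $\mathcal B_{j+1}\cup\{\top\}$ whose concatenation is outside $L$ form a nonempty, prefix-independent, $\omega$-regular set. It contains a periodic sequence. Hence $D^\omega\notin L$ for some finite concatenation $D$ of words from $\mathcal B_{j+1}\cup\{\top\}$. At least one of these words is in $\mathcal B_{j+1}$, because $\top^\omega\in L$. After rotating the factors, $D$ begins with such a word, and hence with $\top^\rho$.

Obtain $D_0$ from $D$ by replacing each factor $C_{j+1}$ with $C_j$, and obtain $D_1$ by replacing it with $U_{j+1}$. Then $D=D_0\cap D_1$. The words $D_0$, $D_1$ and $\Theta$ are concatenations over $\mathcal B_j\cup\{\top\}$, which gives the first half of (II). Since $D$ begins with $\top^\rho$, we have $\Theta^rD\approx D$ for all $r\ge0$. With \eqref{eq:cong} and $D^\omega\notin L$, this gives the second half.\qed

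\section{Proof of Proposition \ref{prop:hard}}\label{app:hard}
Let $\psi_{i^*}$ be a task that is not a target task, and let $L$ be its language. Take $D_0,D_1,D,\Theta$ and $\ell$ from Lemma~\ref{lem:blocks}. They depend only on $\psi$.

\subsection*{The source problem}
A \emph{formula game} has positions $b\in\{0,1\}^n$, an initial position $b^0$, and two 3-CNFs $\Phi_0(b,b')$ and $\Phi_1(b,b')$. In each round player 1 chooses $\beta\in\{0,1\}$, and player 0 chooses a successor $b'$ that satisfies $\Phi_\beta(b,b')$. We require that a successor always exists. There are two distinguished coordinates, $\mathrm{acc}$ and $\mathrm{rej}$. On every play from $b^0$, one of them is eventually always $1$, and the other is always $0$. Player 0 wins if the first is $\mathrm{acc}$.

Deciding the winner is EXPTIME-hard. Every language in EXPTIME is accepted by an alternating machine with polynomial space \cite{CKS}. We may assume that it halts on all branches, alternates binary universal and existential steps, and repeats its halting configurations. Let $b$ record a configuration, the last existential choice, and the gate values of the circuit that computed this configuration from the one two steps earlier. Let $\Phi_\beta$ consist of the gate clauses for the universal choice $\beta$.

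\subsection*{The construction}
There are $n+2$ \emph{commands}: $\mathrm{move}_0$, $\mathrm{move}_1$ and $\mathrm{check}_1,\dots,\mathrm{check}_n$. Let $\Lambda$ be the least multiple of $\ell$ with $\Lambda\ge2\ell$ and $2^{\Lambda-1}\ge n+2$. Assign a command to every word $c\in\{0,1\}^{\Lambda-1}$, so that every command occurs.

The program has registers $y_1,\dots,y_n$, initially $b^0$, and registers $\pi_0,\pi_1,o_1,\dots,o_k$, initially zero. Put $F(y)=y_{\mathrm{acc}}$ in case (I) of Lemma~\ref{lem:blocks}, and $F(y)=1-y_{\mathrm{rej}}$ in case (II). The rules are as follows, where positions in a block are counted from $0$.
\begin{enumerate}
\item[(R1)] Guard $*$: $y'=y$ and $\pi'=\pi$.
\item[(R2)] Guard $\#c\#$, where $c$ encodes $\mathrm{move}_\beta$: the literals of each clause of $\Phi_\beta(y,y')$ sum to at least $1$, and $\pi'_0=\pi'_1=F(y)$. A negated variable is read as one minus the variable.
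\item[(R3)] Guard $\#c\#$, where $c$ encodes $\mathrm{check}_j$: $y'=b^0$, $\pi'_0=1-y_j$ and $\pi'_1=y_j$.
\item[(R4)] Guard $\#*^{\Lambda-1}\#*^{r}$, for $0\le r<\Lambda$: for each $a\in[k]$,
\[
o'_a\le\pi'_0\ \text{ if }a\notin D_1[r\bmod\ell],\qquad o'_a\le\pi'_1\ \text{ if }a\notin D_0[r\bmod\ell].
\]
\end{enumerate}
For $(\pi'_0,\pi'_1)=(0,0),(1,0),(0,1),(1,1)$, the indices $a$ for which (R4) allows $o'_a=1$ spell the blocks $D,D_0,D_1,\Theta$, respectively.

Apply Lemma~\ref{lem:prog} and use its system in all modes. Let $S_{i^*}=S$, let $S_i=[-1,1]^d$ for $i\ne i^*$, and let $P_a=\{o'_a\ge1\}$. Set $\delta=1/(2000\Lambda)$. Since $2^\Lambda=O(n)$ and $d\ge n$, the construction takes polynomial time and $1/\delta=O(\log d)$. Call a time an \emph{execution} if the guard $\#*^{\Lambda-1}\#$ is active at that time. The \emph{output} of a run is its sequence of sets of true predicates.

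\subsection*{If player 0 wins the formula game, she wins the linear game}
In the program she answers move commands by her winning strategy, which she restarts after each check. She sets $\pi$ as prescribed, and keeps $y$ and $\pi$ unchanged outside executions. She sets $o'_a=1$ whenever (R4) allows it, and $o'_a=0$ otherwise. All runs are legal. We show that the output is in $L$ for every sequence of letters.

If there are finitely many executions, the output ends in $\top^\omega$ and is in $L$. Otherwise let $t<t'$ be consecutive executions, and let $E_t$ be the block selected by $\pi'$ at time $t$. We have $t'\ge t+\Lambda$.
\begin{itemize}
\item If $t'=t+\Lambda$, the output on $[t,t')$ is $E_t^{\Lambda/\ell}$.
\item If $t'>t+\Lambda$, then time $t'-\Lambda$ carries a $\#$ but is not an execution. So (R4) is inactive on $[t'-\Lambda,t')$. The output on $[t,t')$ is a nonempty prefix of $E_t^{\Lambda/\ell}$ followed by at least $2\ell$ letters $\top$. It dominates a word $E_t^r\top^{r'}$ with $r\ge1$ and $r'\ge\ell$, and this word is congruent to $E_t^r\Theta$.
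\end{itemize}
By positivity, prefix independence and \eqref{eq:cong}, it suffices to show that the resulting concatenation of blocks is in $L$.

In case (II), $\mathrm{rej}$ is never $1$, so every block is $D_0$, $D_1$ or $\Theta$. In case (I), each check gives $D_0$ or $D_1$. If there are only finitely many checks, then $\mathrm{acc}$ is eventually $1$, and all later blocks are $\Theta$. In both cases Lemma~\ref{lem:blocks} shows that the output is in $L$.

In the linear game player 0 follows Lemma~\ref{lem:prog}(a), except that she sets all $o'_a=1$ in modes other than $i^*$. No rule mentions the old value of $o$, so all safety constraints hold. If the mode settles in $i^*$, the output differs from a word of $L$ only on a prefix. If it settles in another mode $i$, the output ends in $\top^\omega$ and satisfies $\psi_i$. Thus every play satisfies $\psi$.

\subsection*{If player 1 wins the formula game, he wins the relaxed linear game}
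He stays in mode $i^*$, uses only disturbances in $V$, and sends complete commands one after another. The executions are then the times $\Lambda,2\Lambda,\ldots$. If the play leaves $S^\delta$ he wins, so by Lemma~\ref{lem:prog}(b) we may assume that the run is $\delta$-legal. All guards have length at most $2\Lambda$, so each active rule holds up to $100\Lambda\delta=0.05$. By (R1), each register in $y$ and $\pi$ drifts by at most $50\Lambda\delta\le0.05$ between consecutive executions.

His first command is a check. We ignore the output before the second execution, which is a finite prefix. After each execution he inspects the new value of $y$.
\begin{itemize}
\item If some $y_j\in(\frac14,\frac34)$, he sends $\mathrm{check}_j$.
\item Otherwise $y$ is within $\frac14$ of a Boolean vector $\hat y$. He sends the move that his winning strategy prescribes for the sequence of such vectors since the last check.
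\end{itemize}

This sequence is a play of the formula game that follows his strategy. Indeed, after a check $y$ is within $0.05$ of $b^0$. Suppose that $\mathrm{move}_\beta$ is sent at $\hat y$ and that its result is within $\frac14$ of a Boolean vector $\hat y'$. At the execution the old registers are within $0.3$ of $\hat y$. A clause of $\Phi_\beta$ that is false at $(\hat y,\hat y')$ would have literals summing to at most $0.9$. But (R2) forces a sum of at least $0.95$. So $\Phi_\beta(\hat y,\hat y')$ holds.

Call an execution \emph{low} if it is a check, or a move sent at a vector with $F(\hat y)=0$. When $\mathrm{check}_j$ is executed we have $y_j\in(0.2,0.8)$, and when a low move is executed we have $F(y)\le0.3$. In both cases $\pi'_0,\pi'_1\le0.85$, and they remain at most $0.9$ until the next execution. During these $\Lambda$ rounds, (R4) gives $o'_a\le0.95<1-\delta$ for every $a$ outside the current letter of $D$. Hence, even with the relaxed predicates, the output on these rounds is dominated by $D^{\Lambda/\ell}$. After any other execution it is trivially dominated by $\Theta^{\Lambda/\ell}$.

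In case (I), $\mathrm{acc}$ is never $1$ on a play of his strategy, so all executions are low. A suffix of the output is then dominated by $D^\omega\notin L$. In case (II), either there are infinitely many checks, or the play after the last check is infinite and $\mathrm{rej}$ is eventually $1$. So infinitely many executions are low. A suffix of the output is then dominated by a concatenation of blocks $D$ and $\Theta$ with infinitely many $D$, which is not in $L$. In both cases the output is outside $L$ while the mode is constantly $i^*$. The play violates $\psi$.

One of the two players wins the formula game, so the reduction is correct.\qed

\begin{thebibliography}{99}
\bibitem{ALOT} Anevlavis, T., Liu, Z., Ozay, N., Tabuada, P.: Controlled invariant sets: implicit closed-form representations and applications. arXiv:2107.08566 (2021)
\bibitem{AHK} Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 8, 121--164 (2012)
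\bibitem{BVT} Balkan, A., Vardi, M., Tabuada, P.: Mode-target games: reactive synthesis for control applications. arXiv:1504.07702 (2015)
\bibitem{GR1} Bloem, R., Jobstmann, B., Piterman, N., Pnueli, A., Sa'ar, Y.: Synthesis of reactive(1) designs. J. Comput. Syst. Sci. 78(3), 911--938 (2012)
\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1), 114--133 (1981)
\bibitem{CFLS} Condon, A., Feigenbaum, J., Lund, C., Shor, P.: Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput. 26(2), 369--400 (1997)
\bibitem{DG} Diekert, V., Gastin, P.: First-order definable languages. In: Logic and Automata: History and Perspectives, pp. 261--306. Amsterdam University Press (2008)
\bibitem{Dinur} Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
\bibitem{Ehlers} Ehlers, R.: Generalized Rabin(1) synthesis with applications to robust system synthesis. In: NASA Formal Methods, LNCS 6617, pp. 101--115 (2011)
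\bibitem{GTW} Gr\"adel, E., Thomas, W., Wilke, T. (eds.): Automata, Logics, and Infinite Games. LNCS 2500, Springer (2002)
\bibitem{HJP} Hausmann, D., Jurdzi\'nski, M., Piterman, N.: Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500 (2026)
\bibitem{HLP} Hausmann, D., Lehaut, M., Piterman, N.: Symbolic solution of Emerson-Lei games for reactive synthesis. arXiv:2305.02793 (2023)
\bibitem{JJUW} Jain, R., Ji, Z., Upadhyay, S., Watrous, J.: QIP = PSPACE. J. ACM 58(6), article 30 (2011)
\bibitem{LGG} Le Corronc, E., Girard, A., Goessler, G.: Mode sequences as symbolic states in abstractions of incrementally stable switched systems. In: IEEE Conference on Decision and Control (2013)
\bibitem{Liu} Liu, J.: Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387 (2018)
\bibitem{MaR} Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)
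\bibitem{MSR} Mayne, D.Q., Seron, M.M., Rakovi\'c, S.V.: Robust model predictive control of constrained linear systems with bounded disturbances. Automatica 41(2), 219--224 (2005)
\bibitem{MoR} Moor, T., Raisch, J.: Supervisory control of hybrid systems within a behavioural framework. Systems \& Control Letters 38(3), 157--166 (1999)
\bibitem{PGT} Pola, G., Girard, A., Tabuada, P.: Approximately bisimilar symbolic models for nonlinear control systems. Automatica 44(10), 2508--2516 (2008)
\bibitem{RT} Rungger, M., Tabuada, P.: Computing robust controlled invariant sets of linear systems. arXiv:1601.00416 (2016)
\bibitem{SM} Scokaert, P.O.M., Mayne, D.Q.: Min-max feedback model predictive control for constrained linear systems. IEEE Trans. Automat. Control 43(8), 1136--1142 (1998)
\bibitem{Shamir} Shamir, A.: IP = PSPACE. J. ACM 39(4), 869--877 (1992)
\bibitem{TP} Tabuada, P., Pappas, G.J.: Linear time logic control of discrete-time linear systems. IEEE Trans. Automat. Control 51(12), 1862--1877 (2006)
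\bibitem{ZZC} Zhong, B., Zamani, M., Caccamo, M.: Formal synthesis of controllers for uncertain linear systems against $\omega$-regular properties: a set-based approach. arXiv:2111.08734 (2021)
\end{thebibliography}

\end{document}
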